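\documentclass[twocolumn,prl]{revtex4}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Matytsin's Formula for Large $N$ Harish-Chandra-Itzykson-Zuber Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Matytsin's formula for the large $N$ limit of Harish-Chandra-Itzykson-Zuber integrals, in the orthogonal, unitary and symplectic cases at once. We assume that the two spectra converge weakly with bounded second moments, and that one of these moments converges to that of the limit. The limit of the integral then exists, and the formula holds when both limiting spectra have finite logarithmic energy. Because the repulsion between eigenvalues is contracting, the noise can be deleted from a controlled Dyson Brownian motion at a negligible cost. This leaves a deterministic $N$-particle action, whose limit follows from the inequalities of H\"older and Jensen.
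\end{abstract}

\sloppy
\maketitle

When two large matrices interact, the eigenvectors are usually the hard part of the problem. In two-matrix models, in the large deviations of spectra and in matrix denoising, their whole contribution is contained in the Harish-Chandra-Itzykson-Zuber (HCIZ) integral \cite{HC,IZ}
\begin{equation}\label{hciz}
{\cal I}_\beta(A,B)=\int {\cal D}\Omega\; e^{\frac{\beta N}{2}\Tr A\Omega B\Omega^\dag}.
\end{equation}
Here ${\cal D}\Omega$ is the Haar probability measure on $O(N)$, $U(N)$ or $Sp(N)$, for $\beta=1,2$ or $4$. The matrices $A,B$ are self-adjoint, of size $N$, with real, complex or quaternion entries; in the last case $\Tr$ is the real part of the trace. For $\beta=2$ the integral is a ratio of determinants, but cancellations make that expression hard to use at large $N$.

Matytsin \cite{Mat} predicted that the limit of $N^{-2}\ln{\cal I}_2$ is governed by a one-dimensional fluid with negative pressure. Guionnet and Zeitouni \cite{GZ} proved that the limit exists, by means of a large deviation principle for measure-valued paths, and Guionnet \cite{Gui} identified their rate function with Matytsin's action. The shortest version of this route that we know is that of Guionnet and Huang \cite{GH} (see also \cite{HM}). It still has to approximate an arbitrary path by paths with smooth drifts, and it relies on the earlier work to rewrite the rate function. Bun, Bouchaud, Majumdar and Potters \cite{BBMP} gave a much more direct instanton derivation, later related to the Calogero-Moser system by Menon \cite{Men}. Two of its steps are heuristic: a saddle point is taken in a dimension that grows with $N$, and the particles are assumed to be locally equally spaced. In this Letter we replace each of these steps by a short lemma, and obtain a complete proof. It needs no large deviation principle on paths, no smoothing of the fluid, no uniqueness theorem for a mean-field equation, and no free probability.

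To state the result, let $m(\mu)$ be the second moment of a probability measure $\mu$, and let $\Sigma(\mu)=\iint\ln|x-y|\,\mu(\dd x)\mu(\dd y)$. A \emph{flow} from $\mu$ to $\nu$ is a weakly continuous path of probability measures $\rho_t$, with $\rho_0=\mu$ and $\rho_1=\nu$, together with a velocity $v\in L^2(\rho_t\,\dd t)$ such that $\partial_t\rho+\partial_x(\rho v)=0$ in the sense of distributions. Set
\begin{equation}\label{action}
S(\mu,\nu)=\inf_{\rm flows}\ \frac12\int_0^1\!\dd t\int\!\dd x\,\Big[\rho v^2+\frac{\pi^2}{3}\rho^3\Big],
\end{equation}
where $\int\rho^3=\infty$ if $\rho$ has no density.

\begin{theorem}
Let $\beta\in\{1,2,4\}$. Suppose that the spectral measures of $A_N$ and $B_N$ converge weakly to $\mu$ and $\nu$, that $N^{-1}\Tr A_N^2\to m(\mu)<\infty$, and that $N^{-1}\Tr B_N^2$ is bounded. Then $F_\beta(\mu,\nu)=\lim N^{-2}\ln{\cal I}_\beta(A_N,B_N)$ exists, and $F_\beta=\beta F_2/2$. If $\Sigma(\mu)$ and $\Sigma(\nu)$ are finite, then so is $S(\mu,\nu)$, and
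\begin{multline}\label{final}
F_2(\mu,\nu)=-\tfrac34-S(\mu,\nu)+\tfrac12\big[m(\mu)+m(\nu)\big]\\
-\tfrac12\big[\Sigma(\mu)+\Sigma(\nu)\big].
\end{multline}
In that case the infimum in Eq.~\eqref{action} is attained by a unique flow, which satisfies, in the sense of distributions,
\begin{equation}\label{euler}
\partial_t(\rho v)+\partial_x\Big(\rho v^2-\frac{\pi^2}{3}\rho^3\Big)=0.
\end{equation}
\end{theorem}

The assumption on $A_N$ holds in particular when its spectrum stays bounded, as in \cite{GZ}. The dependence on $\beta$ is Zuber's rule \cite{Zub}.

The main idea is to remove the noise \emph{before} letting $N\to\infty$. An exponential moment of Dyson's Brownian motion is the value of a stochastic control problem \cite{BD}. Under any control, however rough, the noisy particles stay within $O(N^{-1/2})$ of noiseless particles subject to the same control. This one estimate gives both the upper and the lower bound.

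Its ingredients are known. The control representation has been applied to matrix Brownian motion in \cite{Dab,GJNP}, and to mean-field systems with small noise in \cite{BC}. The contraction property of the Dyson drift is classical, and a coupling of particles is used for the lower bound in \cite{GH}. Bertucci, Lions and Souganidis \cite{BLS} study the control problem at $N=\infty$ by viscosity methods. They announce a proof of the large deviations in a sequel, which we have not seen. Closest to our second step, Maillard and Mourrat \cite{MM} prove that a regularized nearest-neighbor discretization of Eq.~\eqref{action} converges, and use the theorem to compute $F_2$. We have to deal instead with the full inverse-square interaction.

We identify $x\in\R^N$ with the function on $(0,1)$ that equals $x_i$ on the $i$th cell $(\frac{i-1}{N},\frac iN]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$, so that $\|x\|^2=N^{-1}\sum_ix_i^2$. The orthogonal projection $P_N$ replaces a function by its averages over the cells. Put $\theta=\beta N^2/2$ and $\varepsilon^2=2/(\beta N)$. On the chamber $\cC=\{x_1<\dots<x_N\}$, define
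\begin{align*}
\Sigma_N(x)&=\frac1{N^2}\sum_{i\ne j}\ln|x_i-x_j|,\\
H_i(x)&=\frac1N\sum_{j\ne i}\frac1{x_i-x_j}.
\end{align*}
The force $H$ is the gradient, for $\langle\cdot,\cdot\rangle$, of the concave function $\Sigma_N/2$. Therefore
\begin{equation}\label{mono}
\langle x-y,H(x)-H(y)\rangle\le0\qquad(x,y\in\cC).
\end{equation}
Dyson's Brownian motion from $a\in\cC$ solves
\begin{equation}\label{dyson}
\dd\lambda=H(\lambda)\,\dd t+\varepsilon\,\dd W,\qquad\lambda(0)=a,
\end{equation}
with $W$ a standard Brownian motion in $\R^N$. This equation has a unique strong solution, which stays in $\cC$ \cite[Sec.~4.3]{AGZ}. The instanton approach gives a path $x\in H^1([0,1];\cC)$ the weight $e^{-\theta J(x)}$, where
\[
J(x)=\frac12\int_0^1\|\dot x-H(x)\|^2\,\dd t .
\]
Our first lemma bounds the error of the saddle point approximation at finite $N$.

\begin{lemma}\label{noise}
Let $f$ be bounded and $L$-Lipschitz for $\|\cdot\|$. Let $V$ be the infimum of $f(x(1))+J(x)$ over paths in $\cC$ that start at $a$. Then
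\[
\Big|\,\theta^{-1}\ln\E\,e^{-\theta f(\lambda(1))}+V\Big|\le L\varepsilon .
\]
\end{lemma}

\begin{proof}
The Bou\'e-Dupuis formula \cite{BD} states that, for every bounded Borel functional $G$ of Brownian motion on $[0,1]$,
\[
-\ln\E\,e^{-G(W)}=\inf_u\E\Big[G\big(W+{\textstyle\int_0^\cdot u}\big)+\frac12\int_0^1\sum_iu_i^2\Big].
\]
The infimum is over progressively measurable, square integrable $u$. We apply this to $G=\theta f(\lambda(1))$ and write $u=h/\varepsilon$. By Girsanov's theorem the law of $W+\int_0^\cdot u$ is absolutely continuous with respect to that of $W$. The shifted path thus produces a solution in $\cC$ of
\[
\dd x=[H(x)+h]\,\dd t+\varepsilon\,\dd W,\qquad x(0)=a.
\]
Since $N/\varepsilon^2=\theta$, we get
\begin{equation}\label{control}
-\frac1\theta\ln\E\,e^{-\theta f(\lambda(1))}=\inf_h\E\Big[f(x(1))+\frac12\int_0^1\!\|h\|^2\Big].
\end{equation}

Now solve $\dot y=H(y)+h$, $y(0)=a$, with the same random $h$. The solution stays in a compact subset of $\cC$ up to time one. Indeed $\langle y,H(y)\rangle=\frac{N-1}{2N}$, so that
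\begin{align*}
\tfrac{\dd}{\dd t}\|y\|^2&\le1+2\|y\|\,\|h\|,\\
\tfrac{\dd}{\dd t}\Sigma_N(y)&=2\langle H,H+h\rangle\ge-\tfrac12\|h\|^2 .
\end{align*}
The control cancels in $x-y$. By It\^o's formula and Eq.~\eqref{mono},
\[
\|x(t)-y(t)\|^2\le\varepsilon^2t+M_t,
\]
where $M$ is a local martingale with $M_0=0$. As $M$ is bounded below, $\E M_1\le0$, and so $\E\|x(1)-y(1)\|\le\varepsilon$.

Replacing $x$ by $y$ therefore changes Eq.~\eqref{control} by at most $L\varepsilon$. The bracket becomes $f(y(1))+J(y)$, which is at least $V$ for every realization. Conversely, every path is obtained from a deterministic $h$. The new infimum is thus exactly $V$.
\end{proof}

We turn to the deterministic problem. As in \cite{BBMP}, the cross term in $J$ is a total derivative:
\begin{align}
J(x)&=\cS_N(x)-\tfrac12\big[\Sigma_N(x(1))-\Sigma_N(x(0))\big],\label{split}\\
\cS_N(x)&=\frac12\int_0^1\big[\|\dot x\|^2+\|H(x)\|^2\big]\dd t.\nonumber
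\end{align}
When $\|H\|^2$ is expanded, the terms with three distinct indices cancel in cyclic triples. What remains is
\begin{equation}\label{zeta}
\|H(x)\|^2=\frac1{N^3}\sum_{i\ne j}\frac1{(x_i-x_j)^2}=\sum_{k=1}^{N-1}\frac{2}{k^2}R_k(x),
\end{equation}
with $R_k(x)=k^2N^{-3}\sum_{i\le N-k}(x_{i+k}-x_i)^{-2}$. Since $\sum_k2/k^2=\pi^2/3$, it is enough to compare each $R_k$ with $\int\rho^3$. No assumption on the spacings is needed.

\begin{lemma}\label{pressure}
Let $\rho$ be a probability measure with quantile function $Q\in L^2(0,1)$.

(i) If $\int\rho^3<\infty$, then $P_NQ\in\cC$ and $\|H(P_NQ)\|^2\le\frac{\pi^2}3\int\rho^3$.

(ii) If the empirical measures of $x^N\in\cC$ converge weakly to $\rho$, then $\liminf\|H(x^N)\|^2\ge\frac{\pi^2}3\int\rho^3$.
\end{lemma}

\begin{proof}
(i) Let $s=k/N$ and $D(p)=Q(p+s)-Q(p)>0$. The interval $I_p=(Q(p),Q(p+s))$ has mass $s$, so H\"older's inequality gives $s^3\le D(p)^2\int_{I_p}\rho^3$. For $x=P_NQ$, the gap $x_{i+k}-x_i$ is the average of $D$ over the $i$th cell. By Jensen's inequality,
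\[
R_k(x)\le\int_0^{1-s}\frac{s^2\,\dd p}{D(p)^2}\le\frac1s\int_0^{1-s}\!\dd p\int_{I_p}\rho^3\le\int\rho^3 .
\]
The last step holds because a given point lies in $I_p$ for a set of $p$ of measure at most $s$.

(ii) Fix $k$, write $x=x^N$, and consider the density
\[
r_N=\frac1N\sum_{i\le N-k}\frac{\mathbf 1_{[x_i,x_{i+k})}}{x_{i+k}-x_i}.
\]
Its distribution function is within $k/N$ of the empirical one, so $r_N\to\rho$ weakly. At most $k$ terms are nonzero at any point. The cube of their sum is then at most $k^2$ times the sum of their cubes, whence $\int r_N^3\le R_k(x)$. The $L^3$ norm is lower semicontinuous under weak convergence of measures, by duality with continuous functions in $L^{3/2}$. Thus $\liminf R_k(x^N)\ge\int\rho^3$, and Fatou's lemma for the sum in Eq.~\eqref{zeta} concludes.
\end{proof}

We now prove Eq.~\eqref{final}, assuming that $\Sigma(\mu)$ and $\Sigma(\nu)$ are finite. Let $X$ and $Y$ be the quantile functions of $\mu$ and $\nu$. We first treat the particular spectra
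\[
a=P_NX,\qquad b=P_NY,
\]
which lie in $\cC$ since $\mu$ and $\nu$ have no atoms.

The boundary terms in Eq.~\eqref{split} are handled by regularizing the logarithm. The functional $\Sigma^\eta(Y)=\iint\ln(|Y(p)-Y(p')|+\eta)\,\dd p\,\dd p'$ is $(2/\eta)$-Lipschitz on $L^2$, and decreases to $\Sigma(\nu)$ as $\eta\downarrow0$. For every $y\in\cC$ we therefore have
\begin{equation}\label{usc}
\Sigma_N(y)\le\Sigma^\eta(Y)+\frac2\eta\|y-Y\|-\frac{\ln\eta}{N},
\end{equation}
where the last term accounts for the diagonal cells. Hence $\limsup\Sigma_N(y^N)\le\Sigma(\nu)$ whenever $y^N\to Y$ in $L^2$. On the other hand, by Jensen's inequality, $\Sigma_N(b)$ is at least the integral of $\ln|Y(p)-Y(p')|$ over the off-diagonal cells, which tends to $\Sigma(\nu)$. So $\Sigma_N(b)\to\Sigma(\nu)$, and likewise $\Sigma_N(a)\to\Sigma(\mu)$.

We shall use Eq.~\eqref{action} in Lagrangian variables. A path of measures with finite second moments admits a velocity in $L^2(\rho_t\,\dd t)$ if and only if its quantile functions $Q_t$ form a curve in $H^1([0,1];L^2)$, and the least value of $\iint\rho v^2$ is then $\int\|\dot Q_t\|^2\dd t$. This is the standard description of curves in Wasserstein space \cite[Thm.~8.3.1]{AGS}, since the distance between two measures on the line is the $L^2$ distance between their quantile functions. (Any flow from $\mu$ has finite second moments, as one sees by testing the continuity equation with truncations of $x^2$.) Thus $S(\mu,\nu)$ is the infimum of
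\[
\cS(Q)=\frac12\int_0^1\Big[\|\dot Q_t\|^2+\frac{\pi^2}3\int\rho_t^3\Big]\dd t
\]
over curves of quantile functions from $X$ to $Y$.

To pin the end point, we choose in Lemma~\ref{noise} the penalty
\[
f_N(y)=N^{1/4}\min(1,\|y-b\|),
\]
for which $L\varepsilon\to0$. We claim that the corresponding value satisfies, in $[0,\infty]$,
\begin{equation}\label{Vlim}
V_N\to S(\mu,\nu)+\tfrac12\Sigma(\mu)-\tfrac12\Sigma(\nu).
\end{equation}

For the upper bound, take a curve with $\cS(Q)<\infty$ and set $x(t)=P_NQ_t$. This path goes from $a$ to $b$. We have $\|\dot x\|\le\|\dot Q\|$, so $\cS_N(x)\le\cS(Q)$ by Lemma~\ref{pressure}(i). The path cannot reach the boundary of $\cC$, where $\Sigma_N=-\infty$, because until then $|\frac{\dd}{\dd t}\Sigma_N(x)|\le\|\dot x\|^2+\|H(x)\|^2$ is integrable. As $f_N(b)=0$, Eq.~\eqref{split} gives the bound.

For the lower bound, pass to a subsequence on which $V_N$ tends to a finite limit $\ell$; if there is none, there is nothing to prove. Choose paths $x^N$ within $1/N$ of the infimum. Since $J\ge0$, the penalty $f_N(x^N(1))$ is bounded, and so $x^N(1)\to Y$ in $L^2$. By Eqs.~\eqref{split} and \eqref{usc},
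\[
\limsup\cS_N(x^N)\le\ell+\tfrac12\Sigma(\nu)-\tfrac12\Sigma(\mu).
\]
The paths are thus bounded in $H^1([0,1];L^2)$, and a further subsequence converges weakly to a curve $Q$ from $X$ to $Y$. For each $t$, the monotone functions $x^N(t)$ converge weakly in $L^2$ to $Q_t$. Squeezing them between their averages over small intervals shows that they converge almost everywhere, so their empirical measures converge to $\rho_t$. The kinetic energy is weakly lower semicontinuous, and Lemma~\ref{pressure}(ii) with Fatou's lemma controls the potential energy. Hence $\cS(Q)\le\liminf\cS_N(x^N)$. This proves Eq.~\eqref{Vlim}. It also shows that $Q$ is a minimizer when $S(\mu,\nu)$ is finite.

It remains to bring in the HCIZ integral. Let $\Phi_N(a,y)=\theta^{-1}\ln{\cal I}_\beta$, evaluated at matrices with spectra $a$ and $y$. This function is symmetric in $a$ and $y$, and vanishes at $y=0$. The exponent in Eq.~\eqref{hciz} is $\theta\langle\xi,y\rangle$, where $\xi$ is the image of $a$ under the doubly stochastic matrix $|\Omega_{ij}|^2$. Consequently, for any decomposition $a=a'+a''$,
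\begin{multline}\label{lip}
|\Phi_N(a,y)-\Phi_N(a,y')|\\
\le\|a'\|_\infty\|y-y'\|_1+\|a''\|\,\|y-y'\|.
\end{multline}
The vector $\lambda(1)$ has the law of the ordered spectrum of ${\rm diag}(a)+M$, where $M$ is Gaussian with weight $e^{-\beta N\Tr M^2/4}$ \cite{Dys}. By Weyl's integration formula, its density on $\cC$ is
\begin{equation}\label{density}
\begin{gathered}
\exp\theta\big[\Psi_N(y)+\Sigma_N(y)\big],\\
\Psi_N(y)=\Phi_N(a,y)-\tfrac12\|a\|^2-\tfrac12\|y\|^2+c_N .
\end{gathered}
\end{equation}
The constant does not depend on $a$. It is given by Mehta's integral \cite[Ch.~17]{Meh},
\[
e^{-\theta c_N}=\frac{(2\pi)^{N/2}}{N!}\,\varepsilon^{N+\frac{\beta N(N-1)}2}\prod_{j=1}^N\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},
\]
and Stirling's formula yields $c_N\to3/4$. By Eq.~\eqref{lip} with $a'=0$, on the ball $\|y-b\|\le1$ the function $\Psi_N$ is bounded and $K$-Lipschitz, uniformly in $N$.

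The integral of $e^{-\theta f_N}$ against this density has only $N$ variables, while $\theta$ is of order $N^2$. Crude volume bounds therefore suffice to show that
\begin{equation}\label{laplace}
\theta^{-1}\ln\E\,e^{-\theta f_N(\lambda(1))}=\Psi_N(b)+\Sigma(\nu)+o(1).
\end{equation}
For the lower bound, keep only the points $y=b+z$ with $0<z_1<\dots<z_N<1/N$. They fill a volume $N^{-N}/N!=e^{-o(\theta)}$. They satisfy $\|z\|\le1/N$, and $\Sigma_N(y)\ge\Sigma_N(b)$ because every gap has increased. For the upper bound, the outside of the ball contributes at most $e^{-\theta N^{1/4}}$, which is negligible. The ball has volume at most $(2\sqrt N)^N=e^{o(\theta)}$. Inside it, as soon as $N^{1/4}\ge K+2/\eta$, Eq.~\eqref{usc} gives uniformly
\[
\Psi_N+\Sigma_N-f_N\le\Psi_N(b)+\Sigma^\eta(Y)+o(1).
\]
We let $N\to\infty$ and then $\eta\to0$.

Lemma~\ref{noise} and Eq.~\eqref{laplace} now give $V_N=-\Psi_N(b)-\Sigma(\nu)+o(1)$. This is bounded, so $S(\mu,\nu)$ is finite by Eq.~\eqref{Vlim}, and
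\[
\Psi_N(b)\to-S(\mu,\nu)-\tfrac12\big[\Sigma(\mu)+\Sigma(\nu)\big].
\]
In other words, $\Phi_N(a,b)$ tends to the right-hand side of Eq.~\eqref{final}, whatever the value of $\beta$.

The general case follows by continuity. The ordered spectra $a^N$ and $b^N$ of $A_N$ and $B_N$ converge almost everywhere to $X$ and $Y$. By the assumptions on second moments, $a^N\to X$ in $L^2$, while $b^N$ is bounded in $L^2$ and hence tends to $Y$ in $L^1$. By Eq.~\eqref{lip} and symmetry, replacing $a^N$ by $P_NX$ changes $\Phi_N$ by $o(1)$. Next let $X^R$ be the truncation of $X$ at $\pm R$, and take $a'=P_NX^R$ in Eq.~\eqref{lip}. Replacing $b^N$ by $P_NY$ then costs at most $o(1)+O(\|X-X^R\|)$, and $R$ is arbitrary. Finally, if $\Sigma(\mu)$ or $\Sigma(\nu)$ is $-\infty$, replace $X(p)$ and $Y(p)$ by $X(p)+\delta p$ and $Y(p)+\delta p$. Both energies become finite, and $\Phi_N$ changes by $O(\delta)$, uniformly in $N$ and $\beta$. So $\Phi_N$ still converges, to a limit that does not depend on $\beta$.

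When both energies are finite, we have already found a minimizing flow. It is unique because, in the variables $(\rho,\rho v)$, the constraints are linear and the action is convex. The strict convexity of $\rho^3$ fixes $\rho$, and that of $v^2$ then fixes $v$. To obtain Eq.~\eqref{euler}, transport the minimizer by $x\mapsto x+s\,\zeta(t,x)$, with $\zeta$ smooth and compactly supported in $(0,1)\times\R$. For small $s$ this gives a flow from $\mu$ to $\nu$, with action
\[
\frac12\iint\rho\Big[\big(v+s\,\partial_t\zeta+s\,v\,\partial_x\zeta\big)^2+\frac{\pi^2\rho^2}{3(1+s\,\partial_x\zeta)^2}\Big].
\]
Its derivative at $s=0$ must vanish, which is Eq.~\eqref{euler} tested against $\zeta$. The theorem is proved. \hfill$\square$

\medskip

The same proof covers every $\beta>0$, if ${\cal I}_\beta$ is understood as the multivariate Bessel function of multiplicity $\beta/2$, with arguments $\beta Na/2$ and $y$. Only three facts about the model were used, and each has a known extension. First, Eq.~\eqref{dyson} has a unique strong solution in the closure of $\cC$, with integrable drift \cite{CL}. It lies in $\cC$ at almost every time, which is enough for Lemma~\ref{noise}. Second, its density at time one is given by Eq.~\eqref{density} \cite{RV,Dem}. Third, ${\cal I}_\beta$ is symmetric, and is an average of $e^{\theta\langle\xi,y\rangle}$ over the convex hull of the permutations of $a$ \cite{Ros}. This gives Eq.~\eqref{lip}.

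To compute $F_2$ in practice, one wants to know conversely that a given solution of the Euler equations is the minimizer. For regular solutions whose density vanishes at the edges this follows from convexity, which also controls approximate solutions.

\begin{lemma}\label{verify}
Let $Q\in H^2([0,1];L^2)$ be a curve of quantile functions from $X$ to $Y$, with finite action and continuous densities $\rho_t$. Put $q_t(p)=\rho_t(Q_t(p))$. Suppose that $q_t^3$ is absolutely continuous on $[0,1]$ and vanishes at both ends, with $\partial_p(q^3)\in L^2(\dd t\,\dd p)$. Let $\cE=\ddot Q-\frac{\pi^2}3\partial_p(q^3)$ be the residual of the Euler equation. Then
\[
0\le\cS(Q)-S(\mu,\nu)\le\frac1{2\pi^2}\int_0^1\|\cE_t\|^2\,\dd t .
\]
\end{lemma}

\begin{proof}
Let $Q+Z$ be another curve of finite action with the same end points. At a given time, let $r$ be its density and $U$ its distribution function. The arithmetic-geometric mean inequality gives $r^3\ge3r\,q(U)^2-2q(U)^3$, with equality when $Z=0$. On integrating over $x$, the first term gives $3\int q^2\,\dd p$. By Fubini's theorem, the second gives $2\langle Q+Z,\partial_p(q^3)\rangle$. Hence $\int r^3-\int\rho^3\ge2\langle Z,\partial_p(q^3)\rangle$. An integration by parts in time yields
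\[
\cS(Q+Z)-\cS(Q)\ge\int_0^1\Big[\tfrac12\|\dot Z\|^2-\langle\cE,Z\rangle\Big]\dd t .
\]
We conclude with Poincar\'e's inequality, $\int\|\dot Z\|^2\ge\pi^2\int\|Z\|^2$.
\end{proof}

This justifies the Wigner solution found in \cite{BBMP}. Let $\mu$ and $\nu$ be centered semicircle laws of variances $\sigma_A^2$ and $\sigma_B^2$. Since ${\cal I}_\beta(A/z,zB)={\cal I}_\beta(A,B)$, we may give both the variance $\sigma^2=\sigma_A\sigma_B$. If $Q_t=\sigma_tQ^{\rm sc}$ is a dilation of the unit semicircle, then $\cE=(\ddot\sigma_t+\frac14\sigma_t^{-3})\,Q^{\rm sc}$. This vanishes for $\sigma_t^2=\sigma^2+g\,t(1-t)$, where $g=\sqrt{1+4\sigma^4}-2\sigma^2$. Therefore
\[
S=\frac12\int_0^1\Big[\dot\sigma_t^2+\frac1{4\sigma_t^2}\Big]\dd t=\operatorname{artanh}g-\frac g2 .
\]
With $\Sigma(\mu)=\ln\sigma-\frac14$, Eq.~\eqref{final} becomes
\[
F_2=\frac12\Big[\sqrt{1+4\sigma^4}-1-\ln\frac{1+\sqrt{1+4\sigma^4}}2\Big].
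\]

The lemma also gives the dilute expansion of \cite{BBMP}, up to an error $O(\sigma^{-6})$. Let $\mu$ and $\nu$ have finite second moments and bounded continuous densities, each positive exactly on an interval. Suppose that the straight line $Q_t=(1-t)X+tY$ satisfies the assumptions of Lemma~\ref{verify}. Along this line $1/q_t$ is affine in $t$, so that $\int_0^1q_t^2\,\dd t=q_0q_1$. If both measures are dilated by a factor $\sigma$, the residual scales as $\sigma^{-3}$. For the dilated measures we thus obtain, as $\sigma\to\infty$,
\begin{multline*}
F_2=\sigma^2\langle X,Y\rangle-\ln\sigma-\tfrac12\big[\Sigma(\mu)+\Sigma(\nu)\big]-\tfrac34\\
-\frac{\pi^2}{6\sigma^2}\int_0^1q_0q_1\,\dd p+O(\sigma^{-6}).
\end{multline*}

In summary, Matytsin's formula rests on two elementary facts. The repulsion between eigenvalues is contracting, so the instanton approximation is accurate in any dimension, and $\beta$ enters only through the prefactor $\theta$ and a vanishing error. The inverse-square energy is a sum of convex terms, each with the same continuum limit, and their weights add up to $\pi^2/3$. We have not reproved the large deviation principle for whole paths \cite{GZ,GH} or the interior smoothness of the minimizer \cite{Gui}, and the formula needs neither. Subleading corrections in $N$ would require a finer comparison than Lemma~\ref{noise}, since they depend on the fluctuations that it discards.

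\end{document}
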